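# A Sharp Lower Bound on the Stochastic Complexity of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of a Bayesian network with hidden nodes grows like $\lambda\log n$, where $n$ is the sample size. For networks with independent hidden nodes, Yamazaki and Watanabe gave an upper bound on $\lambda$ whose leading term counts every conditional probability of the true network. In this paper, we prove a lower bound for every realizable true distribution, with no genericity or identifiability assumption, and we construct true distributions that attain it asymptotically. Suppose that all nodes are binary, that $N$ of them are observable, and that the true distribution needs exactly $H$ hidden nodes. For $\log N\ll H\le N-4\log_2N$, the smallest possible leading term is $(1+o(1))\,2^{H-1}/\psi^{-1}(H/N)$, where $\psi$ is the binary entropy. The known bound is $N2^{H-1}$. When $H=o(N)$, it can therefore be improved by the factor $H/\log_2(N/H)$ and by no more.

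## 1 Introduction

Bayesian networks with hidden nodes are standard models for diagnosis and clustering, and their size is often selected by the stochastic complexity. In a regular model, this quantity grows like $(d/2)\log n$, where $d$ is the number of parameters. Hidden nodes make a model singular. Then $d/2$ is replaced by a learning coefficient $\lambda$, which depends on the true distribution [12].

Yamazaki and Watanabe [14] studied the network in which $K$ independent hidden nodes are parents of $N$ observable nodes. If all nodes are binary and the true network has $H$ hidden nodes, their bound is

$$2\lambda\le N2^H+H+2(K-H).\tag{1}$$

The first term treats the conditional probabilities of the true network as regular parameters. It is exponential in $H$, so the quality of the bound usually depends on this term.

A small example shows why it can be too large. Consider an equal mixture of two product distributions with mean vectors $b^*+y$ and $b^*-y$. Its means do not depend on $y$, and its covariances are $y_jy_k$. Hence $y$ need only be of order $n^{-1/4}$ for the mixture to lie within $n^{-1/2}$ of a product distribution. With many coinciding components, the second-order terms can also cancel, and then the third-order terms. Components can coincide even when no hidden node is removable. We ask how much of the leading term can be lost, by this mechanism or any other.

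Exact learning coefficients are known for naive Bayes models with one binary hidden node [9] and for certain binary latent trees [15]. They are also known for reduced rank regression [1] and factor analysis [4], where the singularities are quadratic. For networks with several hidden nodes, later work gave upper bounds on the variational free energy [11] and analyzed the estimation of the hidden variables [13]. The rank of the Jacobian, which defines the effective dimension [5], gives a local lower bound on $2\lambda$, but at the parameters constructed below it can be exponentially smaller than $2\lambda$. We know of no earlier lower bound of the correct order over all true distributions.

In this paper, we prove such a bound. Over all true distributions that need exactly $H$ binary hidden nodes, we obtain

$$\inf 2\lambda=(1+o(1))\Big(\frac{N2^H}{\rho}+K\Big),$$

with an explicit factor $\rho=\rho(N,H)$, in the ranges stated in Theorem 3. The proof does not compute a resolution of the singularities. It estimates a negative moment of the Jacobian, one hidden configuration at a time.

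## 2 Bayesian Learning and Algebraic Geometry

In this section, we reduce the stochastic complexity to a volume and collect three facts about singular integrals. Constants $c,C>0$ may depend on the network, the prior, the true distribution and the exponents, but not on $n$ or $\epsilon$.

### 2.1 Bayesian Learning and Stochastic Complexity

Let $X_1,\dots,X_n$ be independent samples from a distribution $q$ on a set of $D+1$ points. For a model $p_w(x)=p(x|w)$ and a prior density $\varphi$, the average stochastic complexity is

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)\,dw .$$

The Bayesian generalization error is $F(n+1)-F(n)$. We put

$$\lambda(q)=\liminf_{n\to\infty}\frac{F(n)}{\log n}.$$

Our upper bounds also hold for the upper limit.

### 2.2 Stochastic Complexity and Volume

Let $V(\epsilon)$ be the prior probability that $\|p_w-q\|_1\le\epsilon$. The following relation is standard. We include a proof that allows $q$ to have zeros in part (a).

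**(Proposition 1)**

(a) If $V(\epsilon)\le C\epsilon^\nu$ for all $\epsilon>0$, then $F(n)\ge(\nu/2)\log n-C'$.

(b) If $q>0$ and $V(\epsilon)\ge c\epsilon^\nu$ for small $\epsilon$, then $F(n)\le(\nu/2)\log n+C'$.

(Proof) Let $\hat q$ be the empirical distribution. The logarithm of the likelihood ratio is $n\,\mathrm{KL}(\hat q\|q)-n\,\mathrm{KL}(\hat q\|p_w)$. Pinsker's inequality, applied twice, gives

$$\mathrm{KL}(\hat q\|p_w)\ge\tfrac14\|p_w-q\|_1^2-\mathrm{KL}(\hat q\|q).$$

Comparison with the $\chi^2$ divergence gives $E[n\,\mathrm{KL}(\hat q\|q)]\le D$. Therefore

$$F(n)\ge-2D-\log\int e^{-n\|p_w-q\|_1^2/4}\varphi\,dw=-2D-\log\int_0^\infty e^{-s}\,V\big(2\sqrt{s/n}\big)\,ds,$$

which proves (a).

For (b), Jensen's inequality gives $F(n)\le-\log\int e^{-n\mathrm{KL}(q\|p_w)}\varphi\,dw$ [14, Proposition 1]. Restrict this integral to $\|p_w-q\|_1\le n^{-1/2}$, where $\mathrm{KL}(q\|p_w)\le C/n$ for large $n$. (End of Proof)

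### 2.3 Basic Properties of Singular Integrals

Leading monomials always refer to the lexicographic order.

**(Proposition 2)** Let $P$ be a nonzero polynomial on $\mathbb C^M$ whose leading monomial has all exponents at most $s$. Then $|P|^{-2\theta}$ is locally integrable for $0<\theta<1/s$.

(Proof) For almost every $(z_2,\dots,z_M)$, we can write $P=P_1(z_2,\dots,z_M)\prod_{i=1}^{k}(z_1-\zeta_i)$ with $k\le s$. Since $k\theta<1$, Hölder's inequality bounds the integral of $\prod_i|z_1-\zeta_i|^{-2\theta}$ over a fixed disc, uniformly in the roots. The polynomial $P_1$ satisfies the same hypothesis, so the claim follows by induction on $M$. (End of Proof)

The next statement is a special case of the theorem of Demailly and Kollár [2, Theorem 0.2].

**(Proposition 3)** Let $P_k$ be polynomials on $\mathbb C^M$ that converge to $P$ locally uniformly. Suppose that $|P|^{-2\theta'}$ is locally integrable and $0<\theta<\theta'$. Then $\int_\Omega|P_k|^{-2\theta}\to\int_\Omega|P|^{-2\theta}$ for every compact set $\Omega$.

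The last statement says that the real log canonical threshold is at least the complex one (see, for example, [10]).

**(Proposition 4)** Let $g_1,\dots,g_s$ be real polynomials and let $J=(\sum_i|g_i|^2)^{1/2}$. If $J^{-2\theta}$ is integrable on a complex neighborhood of a compact set in $\mathbb R^d$, then $J^{-\theta}$ is integrable on that set.

Indeed, take a resolution of the ideal $(g_1,\dots,g_s)$ defined over $\mathbb R$. Near a real point, $J$ is comparable to $\prod|t_i|^{k_i}$ and the Jacobian is comparable to $\prod|t_i|^{l_i}$. Both integrability conditions then read $\theta k_i<l_i+1$.

## 3 Main Results

In this section, we define the networks and state the lower bound, the upper bound, and the theorem that they match.

### 3.1 Bayesian Networks

The hidden node $h_k$ $(1\le k\le K)$ has $T_k$ states, with probabilities $a_{k1},\dots,a_{kT_k}$. Each observable node $x_j$ $(1\le j\le N)$ has $Y\ge2$ states. We call a configuration $h=(h_1,\dots,h_K)$ a *cell*. The learning model is

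$$p(x|w)=\sum_h\pi_h\prod_{j=1}^Nb_{h,jx_j},\qquad \pi_h=\prod_{k=1}^Ka_{kh_k}.\tag{2}$$

The parameter $w=(a,b)$ ranges over a product $W$ of closed simplices. Each cell has a vector $b_h=(b_{h,jl})_{1\le j\le N,\,2\le l\le Y}$ of

$$M=N(Y-1)$$

free parameters.

An *interaction* is a nonempty set $I$ of pairs $(j,l)$, with $l\ge2$, that contains at most one pair for each node $j$. There are $D=Y^N-1$ interactions, and the number of size $r$ is

$$D_r=\binom Nr(Y-1)^r .$$

### 3.2 Main Results

We make two assumptions.

(A1) The true distribution is realizable: $q=p(\cdot|w^*)$ for some $w^*\in W$.

(A2) The prior density is bounded above and below by positive constants on $W$.

The *type* of a true parameter $w^*$ is $S=(S_1,\dots,S_K)$, where $S_k$ is the number of states of $h_k$ with positive probability. A distribution may have true parameters of several types. The numbers of active cells and of redundant states are

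$$R(S)=\prod_kS_k,\qquad B(S)=\sum_k(T_k-S_k).$$

In this notation, the bound of [14] is $2\lambda\le MR(S)+\sum_k(S_k-1)+2B(S)$.

**Theorem 1** *Assume (A1) and (A2), and let $2\le r\le N$. Let $u\ge0$ be an integer such that $u\le MR(S)+rB(S)$ for the type $S$ of every true parameter. Then*

$$2\lambda(q)\ge\frac ur\Big(1-\frac u{D_r}\Big).$$

*If $Mu<D_r$, then $2\lambda(q)\ge u/r$.*

Thus $2\lambda$ is essentially at least $\min_S\{MR(S)/r+B(S)\}$ whenever the interactions of size $r$ greatly outnumber $MR+rB$.

**Theorem 2** *Assume (A2). Let $w^*$ be a true parameter of type $S$ whose conditional probabilities are all positive. Suppose that the vectors $b_h^*$ of its active cells take $Q$ distinct values. Then, for $1\le r\le N$ and all $n$, we have $F(n)\le\mu_r\log n+C$, where*

$$2\mu_r=\frac{MR(S)}r+Q\sum_{i=1}^{r-1}\Big(1-\frac ir\Big)D_i+\sum_{k=1}^K(T_k-1).$$

Now let the hidden nodes be binary. The *order* of $q$ is the smallest number of binary hidden nodes with which (2) can realize $q$. This is the value of $H$ that makes (1) strongest. For a learner with $K\ge H$ hidden nodes, let $\lambda_{\min}$ be the infimum of $\lambda(q)$ over all $q$ of order exactly $H$. Let $\psi(t)=-t\log_2t-(1-t)\log_2(1-t)$, with inverse $\psi^{-1}:[0,1]\to[0,1/2]$.

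**Theorem 3** *Assume (A2), and let all nodes be binary. Let $N\to\infty$ with $H\le K\le2^N/N^2$. Then*

$$2\lambda_{\min}=(1+o(1))\Big(\frac{N2^H}{\rho}+K\Big)$$

*in each of the following cases.*

*(i) $H/\log_2N$ tends to a positive non-integer $\gamma$, and $\rho=\lfloor\gamma\rfloor+2$.*

*(ii) $H/\log N\to\infty$, $H\le N-4\log_2N$, and $\rho=N\psi^{-1}(H/N)$.*

*In both cases, this asymptotic value is attained by strictly positive distributions.*

(Remark 1) In case (ii), $\rho\sim H/\log_2(N/H)$ if $H=o(N)$. If $K=H=N/2$, then $\lambda_{\min}\approx4.54\cdot2^H$, whereas (1) gives about $(N/2)2^H$.

## 4 Proof of Main Theorems

For $z\in\mathbb C^M$, put $z^I=\prod_{(j,l)\in I}z_{jl}$ and $v(z)=(z^I)_I\in\mathbb C^D$. Define

$$\Phi(w)=\sum_h\pi_h\,v(b_h).$$

The $I$-th coordinate of $\Phi(w)$ is the probability that $x_j=l$ for all $(j,l)\in I$. Conversely, $p_w$ is an affine function of $\Phi(w)$ by inclusion and exclusion. Hence

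$$\|\Phi(w)-\Phi(w^*)\|_\infty\le\|p_w-q\|_1\le C\|\Phi(w)-\Phi(w^*)\|_\infty .\tag{3}$$

### 4.1 The Lower Bound

We may assume $0<u<D_r$. Put

$$m_0=M-\lfloor Mu/D_r\rfloor .$$

We first find many monomials whose Jacobian has low degree in every variable.

**Lemma 1** *Suppose that at most $u$ interactions are forbidden, and let $1\le m\le m_0$. There are unforbidden interactions $I_1,\dots,I_m$ and a set $\mathcal C$ of $m$ variables with the following properties.*

*(a) The incidence matrix $(\mathbf 1[k\in I_i])_{i\le m,\,k\in\mathcal C}$ is invertible.*

*(b) Every exponent of the monomial $\prod_iz^{I_i}\big/\prod_{k\in\mathcal C}z_k$ is at most $r-1$.*

(Proof of Lemma 1)

Label the variables by $k\in\mathbb Z/M$, so that variable $k$ belongs to node $k\bmod N$. Let $g=\gcd(r,M)$. Define an $M\times M$ zero-one matrix $A$ whose $k$-th row is the indicator of $\{k,\dots,k+r-1\}$, except that the element $k$ is deleted when $1\le k\le g-1$. Every row is an interaction of size $r$ or $r-1$, and every column sum is at most $r$.

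We show that $A$ is invertible. Suppose that $As=0$, and put $\sigma_k=s_k+\dots+s_{k+r-1}$. Then $\sigma_k=s_k$ for $1\le k\le g-1$, and $\sigma_k=0$ otherwise. The sum of $\sigma_k$ over any residue class modulo $g$ equals $(r/g)\sum_ks_k$. For the class of $0$, this sum vanishes. Hence $s_1=\dots=s_{g-1}=0$, and so $\sigma=0$.

It follows that $s_{k+r}-s_k=\sigma_{k+1}-\sigma_k=0$. Thus $s$ has period $g$. Finally, $0=\sigma_0=(r/g)s_0$, so $s=0$.

Now permute the nodes at random, and permute the states $2,\dots,Y$ of each node at random. A row of size $i$ becomes a uniformly distributed interaction of size $i$. Let $u_i$ be the number of forbidden interactions of size $i$. Since $rD_r=(N-r+1)(Y-1)D_{r-1}\le MD_{r-1}$, the expected number of forbidden rows is at most

$$\frac{Mu_r}{D_r}+\frac{(r-1)u_{r-1}}{D_{r-1}}\le\frac{Mu}{D_r}.$$

Some permutation therefore leaves at least $m_0$ rows unforbidden. Choose $m$ of them as $I_1,\dots,I_m$.

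The Laplace expansion of $\det A$ along these rows has a nonzero term. This gives a column set $\mathcal C$ for which both the minor and its complementary minor are nonzero. The first fact is (a). By the second, each column outside $\mathcal C$ has a one in an unchosen row, so its variable occurs in at most $r-1$ of the $I_i$. A variable in $\mathcal C$ occurs at most $r$ times and is divided out once. This proves (b). (End of Proof)

For complex vectors $e_1,\dots,e_m$, let $\mathrm{Vol}(e_1,\dots,e_m)$ be the square root of their Hermitian Gram determinant. The volume of the empty family is $1$. For a subspace $U\subset\mathbb C^D$, let $\Pi_U$ be the orthogonal projection onto $U^\perp$. Define

$$J_{U,m}(z)=\max_{|\mathcal C|=m}\mathrm{Vol}\big(\Pi_U\,\partial_kv(z):k\in\mathcal C\big).$$

This measures what one cell adds to the Jacobian when the preceding cells have used the directions in $U$. Let $\Omega=\{z\in\mathbb C^M:\max_k|z_k|\le2\}$.

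**Lemma 2** *If $0\le m\le m_0$ and $0<\theta<1/(r-1)$, then*

$$\sup_{\dim U\le u}\ \int_\Omega J_{U,m}(z)^{-2\theta}\,dz<\infty .$$

Leading monomials of Jacobian minors are also the basis of Draisma's bounds on secant dimensions [3]. Here we use them to control integrability.

(Proof of Lemma 2)

The case $m=0$ is trivial. Suppose that the integrals tend to infinity along a sequence $U_1,U_2,\dots$. Grassmannians are compact, so we may assume that the $U_s$ have equal dimension and converge to a subspace $U$.

Consider the polynomials $\xi(v(z))$, where $\xi$ is a linear form that vanishes on $U$. They form a space of dimension at least $D-u$, so they have at least $D-u$ different leading monomials. Forbid each interaction $I$ for which $z^I$ is not one of these, and apply Lemma 1. We obtain $I_1,\dots,I_m$, a set $\mathcal C$, and forms $\xi_i$ vanishing on $U$ such that

$$f_i(z):=\xi_i(v(z))=z^{I_i}+\text{lower monomials}.$$

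The operator $z_k\partial_k$ multiplies each monomial by a constant. Therefore

$$\det(z_k\partial_kf_i)_{i\le m,\,k\in\mathcal C}=\det(\mathbf 1[k\in I_i])\prod_iz^{I_i}+\text{lower monomials}.$$

By Lemma 1, the polynomial $P=\det(\partial_kf_i)_{i\le m,\,k\in\mathcal C}$ is nonzero, and the exponents of its leading monomial are at most $r-1$. By Proposition 2, $|P|^{-2\theta'}$ is locally integrable for $\theta<\theta'<1/(r-1)$.

Put

$$P_s(z)=\det\big(\xi_i(\Pi_{U_s}\partial_kv(z))\big)_{i\le m,\,k\in\mathcal C}.$$

Since $\xi_i\circ\Pi_U=\xi_i$, we have $P_s\to P$ locally uniformly. The Cauchy–Binet formula and Hadamard's inequality give

$$|P_s(z)|\le\prod_i\|\xi_i\|\cdot J_{U_s,m}(z).$$

By Proposition 3, $\int_\Omega J_{U_s,m}^{-2\theta}$ is bounded for large $s$. This is a contradiction. (End of Proof)

The next lemma is the main estimate. It is uniform in the weights and in the target, which is why Theorem 1 needs no condition on the true components.

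**Lemma 3** *Let $m_1,\dots,m_L$ be integers in $[0,m_0]$ with sum at most $u$, and let $0<\kappa<1/r$. There is a constant $C$ such that, for all $\pi_1,\dots,\pi_L>0$, $y\in\mathbb R^D$ and $\epsilon>0$, the set*

$$E=\Big\{(z_1,\dots,z_L)\in([0,1]^M)^L:\ \Big\|\sum_{i=1}^L\pi_iv(z_i)-y\Big\|_\infty\le\epsilon\Big\}$$

*has Lebesgue measure*

$$|E|\le C\prod_{i=1}^L\Big(\frac\epsilon{\pi_i}\Big)^{\kappa m_i}.$$

The step from a negative moment of the Jacobian to an estimate on the image measure is a known device; see Glazer, Hendel and Sodin [6]. Lemma 2 supplies the exponent $1/(r-1)$, which does not deteriorate as cells are added.

(Proof of Lemma 3)

Put $m=\sum_im_i$ and $\theta=\kappa/(1-\kappa)$, so that $\theta<1/(r-1)$. We may assume $m>0$. Consider the block matrix

$$\big[\,\partial v(z_1)\ \cdots\ \partial v(z_L)\,\big],$$

whose blocks have size $D\times M$. Let $\mathcal G$ be the family of its $m\times m$ minors that use exactly $m_i$ columns from block $i$, for every $i$. Put $J=(\sum_{g\in\mathcal G}|g|^2)^{1/2}$.

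First, we bound a negative moment of $J$. For complex $z_1,\dots,z_k$, let $J_k$ be the largest volume of a family consisting of $m_i$ columns from each block $i\le k$. Put $J_0=1$. For fixed $z_1,\dots,z_{k-1}$, let $U$ be the span of a family that attains $J_{k-1}$. Then $\dim U\le u$, and

$$J_k\ge J_{k-1}\cdot J_{U,m_k}(z_k).$$

Lemma 2 gives $\int_\Omega J_k^{-2\theta}dz_k\le CJ_{k-1}^{-2\theta}$. By induction, $J_L^{-2\theta}$ is integrable on $\Omega^L$. The Cauchy–Binet formula gives $J\ge J_L$, so Proposition 4 yields

$$\int_{[0,1]^{ML}}J^{-\theta}<\infty .\tag{4}$$

This integral does not involve $\pi$, $y$ or $\epsilon$.

Second, we bound the integral of $J$ over $E$. Take $g\in\mathcal G$, and fix all variables except those of its $m$ columns. The corresponding $m$ rows of $\sum_i\pi_iv(z_i)$ define a polynomial map $\mathbb R^m\to\mathbb R^m$ of degree at most $N$. Its Jacobian determinant is $g\prod_i\pi_i^{m_i}$.

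By Bézout's theorem, each value has at most $N^m$ preimages at which this determinant is nonzero. The slice of $E$ is mapped into a cube of side $2\epsilon$. The area formula, followed by integration over the fixed variables, gives

$$\prod_i\pi_i^{m_i}\int_E|g|\le N^m(2\epsilon)^m .$$

Summing over $g$, we obtain

$$\int_EJ\le C\prod_i(\epsilon/\pi_i)^{m_i}.\tag{5}$$

Finally, Hölder's inequality gives

$$|E|=\int_EJ^{\kappa}J^{-\kappa}\le\Big(\int_EJ\Big)^{\kappa}\Big(\int_{[0,1]^{ML}}J^{-\theta}\Big)^{1-\kappa}.$$

The lemma follows from (4) and (5). (End of Proof)

(Proof of Theorem 1)

The set of true parameters is compact, and $\|p_w-q\|_1$ is bounded away from zero outside any neighborhood of it. It therefore suffices to estimate the contribution to $V(\epsilon)$ from a small neighborhood of each true parameter $w^*$.

Let $S$ be the type of $w^*$. Relabel the hidden states so that $a^*_{ki}>0$ exactly when $i\le S_k$. We use two kinds of cells.

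- The $R(S)$ active cells have $\pi_h\ge c$ near $w^*$.
- For each of the $B(S)$ pairs $(k,i)$ with $i>S_k$, let $h(k,i)$ be the cell whose $k$-th entry is $i$ and whose other entries are $1$. It has $\pi_{h(k,i)}\ge c\,a_{ki}$ near $w^*$.

Since $u\le MR(S)+rB(S)$, we can assign to these cells integers $n_h\ge0$ with sum $u$, such that $n_h\le M$ for the first kind and $n_h\le r$ for the second. Put

$$m_h=\lceil n_h(1-u/D_r)\rceil .$$

Then $m_h\le n_h$. Also $m_h\le m_0$, because every $n_h$ is at most $M$. The sum $m=\sum_hm_h$ is at least $u(1-u/D_r)$, and it equals $u$ if $Mu<D_r$.

Fix $a$ with all entries positive, and fix the vectors $b_h$ of all other cells. By (3) and Lemma 3, the remaining parameters that satisfy $\|p_w-q\|_1\le\epsilon$ have measure at most

$$C\epsilon^{\kappa m}\prod_{k}\prod_{i>S_k}a_{ki}^{-\kappa m_{h(k,i)}} .$$

This is integrable in $a$, because $\kappa m_{h(k,i)}\le\kappa r<1$. By (A2), the neighborhood contributes at most $C\epsilon^{\kappa m}$ to $V(\epsilon)$. Apply Proposition 1(a), and let $\kappa$ tend to $1/r$. (End of Proof)

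### 4.2 The Upper Bound

The redundant states are given weights of order $n^{-1/2}$, as in the analysis of overfitted mixtures by Rousseau and Mengersen [8]. The main saving comes from the active cells.

(Proof of Theorem 2)

Let $\epsilon$ be small and put $t=\epsilon^{1/r}$. Restrict $a$ to $\|a-a^*\|_\infty\le\epsilon$. This set has measure at least $c\,\epsilon^{\sum_k(T_k-1)}$, and on it $\Phi(a,b)=\Phi(a^*,b)+O(\epsilon)$.

Leave the vectors of the inactive cells free. For the active cells, write $b_h=b_h^*+ty_h$ with $y_h\in[-1,1]^M$. These are valid parameters for small $t$, and the substitution has Jacobian $t^{MR(S)}$.

Divide the active cells into $Q$ groups $\Gamma$, each with a common vector $b^*_\Gamma$. Taylor's formula gives

$$\Phi(a^*,b)-\Phi(w^*)=\sum_\Gamma\sum_It^{|I|}\Big(\sum_{h\in\Gamma}\pi_h^*\,y_h^I\Big)\partial_Iv(b^*_\Gamma).$$

This is $O(\epsilon)$ provided that

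$$\Big|\sum_{h\in\Gamma}\pi_h^*\,y_h^I\Big|\le t^{\,r-|I|}\qquad\text{for all }\Gamma\text{ and all }I\text{ with }|I|<r.\tag{6}$$

Sort the conditions (6) by the last node $j$ that occurs in $I$. Fix the variables of the earlier nodes. The conditions for node $j$ then take the form $|\ell_s|\le\eta_s$, where $\eta_s\le1$ and each $\ell_s$ is a homogeneous linear form in the variables of node $j$.

On the cube of side $1$ centered at the origin, $\ell_s$ takes values in $[-1/2,1/2]$. Cut this interval into at most $2/\eta_s$ pieces of length at most $\eta_s$. These cuts partition the cube, and some part has measure at least $\prod_s(\eta_s/2)$. Translate that part so that one of its points moves to the origin. The translate has all coordinates in $[-1,1]$ and satisfies the conditions for node $j$.

By Fubini's theorem, (6) holds on a set of measure at least $c\prod_{i<r}t^{(r-i)QD_i}$. Multiplying the three factors and using (3), we obtain $V(C\epsilon)\ge c\,\epsilon^{2\mu_r}$. Proposition 1(b) completes the proof. (End of Proof)

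### 4.3 Sharpness

We need true distributions that have few distinct components and no removable hidden node. The use of a support without adjacent points to force point-mass components is familiar from the study of mixtures of product distributions [7].

**Lemma 4** *If $1\le H<Y^{N-1}$, there is a distribution of order exactly $H$ that has a true parameter with $H$ active binary hidden nodes, positive conditional probabilities and $Q=H+1$.*

(Proof of Lemma 4)

Choose distinct points $x^1,\dots,x^{H+1}$ with $\sum_jx_j\equiv0\pmod Y$. Any two differ in at least two coordinates. Choose $\alpha_1,\dots,\alpha_H\in(0,1)$ algebraically independent over $\mathbb Q$, and let $h_k=1$ with probability $\alpha_k$.

Let the cell $h$ produce the point $x^i$, where $i$ is the first index with $h_i=1$, or $i=H+1$ if there is none. The resulting distribution $q_0$ satisfies

$$q_0(x^i)=\alpha_i\prod_{k<i}(1-\alpha_k)\qquad(1\le i\le H).$$

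These numbers generate the field $\mathbb Q(\alpha_1,\dots,\alpha_H)$, which has transcendence degree $H$.

Suppose that a network with $H-1$ binary hidden nodes realizes $q_0$. The support of each active cell is a product set contained in $\{x^1,\dots,x^{H+1}\}$, so it is a single point. Every $q_0(x^i)$ is then a sum of cell weights. All cell weights lie in a field generated by $H-1$ real numbers, which is a contradiction.

The distributions realized with at most $H-1$ binary hidden nodes form a compact set. Hence no distribution sufficiently close to $q_0$ belongs to this set. Replace the $H+1$ point masses by sufficiently close positive product distributions. (End of Proof)

(Proof of Theorem 3)

Here $M=N$ and $D_r=\binom Nr$. We first choose integers $r_-$ and $r_+$, both asymptotic to $\rho$, such that

$$(H+1)\sum_{1\le i<r_-}D_i=o(N2^H/\rho),\qquad r_+N2^H=o(D_{r_+}).\tag{7}$$

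In case (i), take $r_-=r_+=\lfloor\gamma\rfloor+2$. Then (7) follows from $N2^H=N^{\gamma+1+o(1)}$ and $r_\pm-1<\gamma+1<r_\pm$.

In case (ii), take

$$r_-=\Big\lfloor N\psi^{-1}\Big(\frac{H-2\log_2N}N\Big)\Big\rfloor,\qquad r_+=\Big\lceil N\psi^{-1}\Big(\frac{H+4\log_2N}N\Big)\Big\rceil .$$

The standard entropy bounds on binomial coefficients give

$$\sum_{i\le r_-}D_i\le\frac{2^H}{N^2},\qquad D_{r_+}\ge\frac{N^42^H}{N+1}.$$

These imply (7), since $\rho,r_+\le N$. Moreover, $\rho\to\infty$, because $N\psi(s/N)=O(\log N)$ for bounded $s$. The function $\psi^{-1}$ is continuous and positive on $(0,1]$, and $\psi^{-1}(s)\sim s/\log_2(1/s)$ as $s\to0$. A factor $1+o(1)$ in its argument therefore changes its value by a factor $1+o(1)$. Hence $r_\pm\sim\rho$.

For the upper bound, take the distribution of Lemma 4 and apply Theorem 2 with $r=r_-$. By (7),

$$2\lambda_{\min}\le(1+o(1))N2^H/\rho+K .$$

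For the lower bound, let $q$ be any distribution of order $H$. Each true parameter has $H'\ge H$ hidden nodes with two active states. For $r\le N$, its type satisfies

$$MR(S)+rB(S)=N2^{H'}+r(K-H')\ge N2^H+r(K-H).$$

By passing to subsequences, it suffices to consider two cases.

If $K=O(N2^H)$, apply Theorem 1 with $r=r_+$ and $u=N2^H+r(K-H)$. By (7), $u=o(D_r)$, so

$$2\lambda(q)\ge(1-o(1))\big(N2^H/\rho+K-H\big).$$

The term $H$ is negligible, because $N2^H/\rho\ge2^H$ and $H\to\infty$.

If $K/(N2^H)\to\infty$, apply Theorem 1 with $r=\lfloor N/2\rfloor$ and $u=r(K-H)$. Then $u\le2^N/N=o(D_r)$, so $2\lambda(q)\ge(1-o(1))K$. In this case, $K$ is the dominant term.

Both estimates are uniform in $q$. (End of Proof)

(Remark 2) Case (i) extends to any number $Y$ of observable states. Suppose that $M\to\infty$, that $H/\log_2M$ tends to a positive non-integer $\gamma$, that $N\ge\lfloor\gamma\rfloor+2$, and that $H\le K=O(M2^H)$. For fixed $r\le N$, the number $D_r$ is of order $M^r$. The same proof gives

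$$2\lambda_{\min}\sim\frac{M2^H}{\lfloor\gamma\rfloor+2}+K .$$

(Remark 3) The proofs of Theorems 1 and 2 are local in $a$. Suppose that all nodes are binary and that the prior is uniform on the part of $W$ where every $a_{ki}\ge c$, with $0<c<1/2$. Then only true parameters with all cells active contribute. Every positive product distribution is now extremal, with $Q=1$. Its learning coefficient is $(1+o(1))\,2^{K-1}/\psi^{-1}(K/N)$ when $\log N\ll K\le N-4\log_2N$.

## 5 Discussion & Conclusion

We have determined how far the bound (1) can be improved when $H$ is chosen as small as possible. In the ranges of Theorem 3, the leading term can be divided by $\rho$ and the term for the redundant nodes by $2$. No true distribution permits a larger improvement. As the number $2^H$ of true cells passes $N,N^2,N^3,\dots$, the factor $\rho$ rises from $2$ through $3,4,5,\dots$. It is of order $N$ when $H$ is proportional to $N$.

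The result also bears on model selection. For $K=H=N/2$, the parameter count in BIC exceeds $2\lambda$ at the distributions of Lemma 4 by a factor of order $N$. At the true parameters constructed there, the Fisher information has rank at most $(H+1)N+K=O(N^2)$, whereas $2\lambda$ is of order $2^{N/2}$. Thus neither count gives the order of the stochastic complexity. Since $F(n)$ is the sum of the generalization errors at sample sizes below $n$, Theorem 1 also bounds the cumulative prediction error from below.

The sharpness result has some limits. The sample size tends to infinity before the network grows, and we have not estimated the additive constants. For a positive integer $\gamma$, Theorems 1 and 2 only place $\rho$ between $\gamma+1$ and $\gamma+2$. Finally, the distributions of Lemma 4 need all $H$ binary hidden nodes, but they have only $H+1$ distinct, nearly deterministic components. Theorem 1 also applies to distributions that need $2^H$ distinct components, but we do not know whether it is sharp within that smaller class.
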